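\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Prediction with Expert Advice: A Single Potential\\ Gives the Optimal Anytime Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In prediction with $n$ experts, a learner who is told the horizon $T$ can guarantee regret $\sqrt{T \ln n / 2}$, and this is asymptotically optimal. Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang recently proved that the same bound can be met at all times simultaneously, up to a factor $1 + O(\sqrt{\ln\ln n / \ln n})$. Their algorithm aggregates a changing pool of learners tuned to different horizons. We give a short proof that uses one potential function, Hoeffding's lemma, and the Gaussian integral. It yields the stronger, explicit bound $R_t \le \sqrt{t \ln n / 2} + \sqrt{t/2}$ for all $n \ge 2$ and all $t \ge 1$.
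\end{abstract}

\section{Introduction}\label{sec:intro}

In prediction with expert advice~\cite{Vovk90, LW94, CBL06}, a learner repeatedly spreads one unit of weight over $n$ experts. An adversary then gives each expert a loss in $[0,1]$, and the learner pays the weighted average. The regret $R_t$ is the amount by which the learner's total loss after $t$ rounds exceeds that of the best expert. If the number of rounds $T$ is announced beforehand, Multiplicative Weights Update (MWU) achieves $R_T \le \sqrt{T \ln n / 2}$, and no algorithm has a better leading constant as $T \to \infty$ and then $n \to \infty$~\cite{CBFHHSW97, CBL06}.

An \emph{anytime} algorithm is given no horizon and must control $R_t$ for all $t$ at once. With two experts this is strictly harder than the fixed-time problem~\cite{LS14, HLPR23}. With many experts, the best guarantee was for a long time the bound $\sqrt{t \ln n}$ of MWU with a decreasing learning rate~\cite{CZ10}. Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang~\cite{Cai26} closed the gap with an anytime algorithm satisfying
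\begin{equation}\label{eq:cai}
    R_t \le \left(1 + O\left(\sqrt{\frac{\ln\ln n}{\ln n}}\right)\right)\sqrt{\frac{t \ln n}{2}}
    \qquad \text{for all } t \ge 1.
\end{equation}

\subsection{Our Contribution}

We give a simpler proof of~\eqref{eq:cai}, with a smaller and explicit error term.

\begin{theorem}\label{thm:main}
For each $n \ge 2$ there is a deterministic anytime algorithm such that, for all losses $\ell_1, \ell_2, \ldots \in [0,1]^n$ and all $t \ge 1$,
\[
    R_t \le \left(1 + \frac{1}{\sqrt{\ln n}}\right)\sqrt{\frac{t \ln n}{2}} .
\]
\end{theorem}

The proof in~\cite{Cai26} starts and stops copies of MWU along a geometric grid of horizons. It needs a regret bound for a master algorithm whose experts enter and exit, counts of the active and arriving copies, a recursion for the rounds that a copy has missed, and an asymptotic tuning of two parameters. None of these steps occurs here. Our algorithm keeps only the cumulative losses of the experts and solves one scalar equation per round. Its analysis is a single telescoping sum, and the only result we quote is Hoeffding's lemma.

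\subsection{High-Level Proof Overview}

Let $L_{t,i}$ be the cumulative loss of expert $i$. For a convex function $\phi_t$, consider the soft minimum
\[
    \Psi_t = \sup_{z \in \R} \Bigl\{ z - \sum_{i=1}^n \phi_t(z - L_{t,i}) \Bigr\}.
\]
We give expert $i$ the increment of $\phi_t(\,\cdot - L_{t-1,i})$ over a unit interval, and we slide this interval until the increments add up to one. By convexity and a rounding argument, the learner then loses at most $\Psi_t - \Psi_{t-1}$ in round $t$, provided that $\E\,\phi_t(X) \le \phi_{t-1}(\E X)$ whenever $X$ is supported on two points at distance one.

By Hoeffding's lemma, $e^{\eta x - \eta^2 t/8}$ has this property for every learning rate $\eta$. The property is linear in $\phi$, so we need not choose a learning rate: we can integrate over all of them. We use the measure $d\eta/\eta^2$, after adjusting the integrand so that the integral converges. This makes $\phi_t(x)/\sqrt{t}$ a function of $x/\sqrt{t}$ alone, so no horizon is favored. The second derivative of $\phi_t$ turns out to be proportional to $e^{2x^2/t}/n$ for $x > 0$. This ratio passes $1$ at $x = \sqrt{t \ln n/2}$, and as a result $\Psi_t$ exceeds $\min_i L_{t,i}$ by little more than that amount.

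\subsection{Related Work}

\emph{The anytime setting.} The result~\eqref{eq:cai} is due to Cai et al.~\cite{Cai26}, and theirs is the only earlier proof we know. Harvey, Liaw, and Portella had obtained the sharp constant in continuous time for independent Brownian experts~\cite{HLP24}. They also proved an inequality of the same shape as Theorem~\ref{thm:main} for the expected $\ell_\infty$ norm of a stopped martingale~\cite{HLP25}; see the account in~\cite[Section~1.3]{Cai26}.

\emph{The potential.} Our function $\phi_t$ is not new. Up to scaling and truncation, it is the confluent hypergeometric potential with which Harvey, Liaw, Perkins, and Randhawa~\cite{HLPR23} solved the two-expert problem, and they too predict with its finite differences. Zhang, Cutkosky, and Paschalidis~\cite{ZCP22} used it, in a form equivalent to~\eqref{eq:closed}, to obtain the optimal leading constant in unconstrained online learning. The discrete backward heat inequality in these papers corresponds to the case of Lemma~\ref{lem:drift} in which the two values are equally likely. In~\cite{HLP24} the potential is applied to many experts, but it is evaluated at the regret vector and does not give the sharp constant against an adversary.

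\emph{Techniques.} Integrating over $\eta$ is the method of mixtures~\cite{Robbins70}, used for experts in~\cite{CV10, KvE15}. Subtracting $1$ to allow an improper mixing measure appears in~\cite{KvE15}. Normalizing weights by a common shift of their arguments is the device of the INF algorithm~\cite{AB09}. Negrea, Bilodeau, Campolongo, Orabona, and Roy~\cite{NBCOR21} combine such a shift with weights similar to ours, and prove a bound with leading term $2\sqrt{t \ln n}$. The quantity $\Psi_t$ has the form of an optimized certainty equivalent~\cite{BT07}. What we add is the rounding argument of Theorem~\ref{thm:shifted}, which lets these ingredients work together on the simplex, in discrete time, with no loss in the constant.

\section{Preliminaries and Problem Formulation}\label{sec:prelims}

Fix $n \ge 2$. In round $t = 1, 2, \dots$ the learner chooses a probability vector $p_t \in \R^n$ as a function of $\ell_1, \dots, \ell_{t-1}$, and then sees $\ell_t \in [0,1]^n$. We write
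\[
    L_{t,i} := \sum_{s=1}^t \ell_{s,i},
    \qquad
    R_t := \sum_{s=1}^t \langle p_s, \ell_s \rangle - \min_{1 \le i \le n} L_{t,i},
\]
with $L_{0,i} = 0$, and $x_+ := \max\{x, 0\}$.

Hoeffding's lemma~\cite[Eq.~(4.16)]{Hoeffding63} states that if $Y$ has mean zero and takes values in an interval of length one, then
\begin{equation}\label{eq:hoeffding}
    \E\, e^{\eta Y} \le e^{\eta^2/8} \qquad \text{for all } \eta \in \R .
\end{equation}
We also use two forms of the Gaussian integral. For $\sigma > 0$ and $x \in \R$, completing the square and integrating by parts give, respectively,
\begin{equation}\label{eq:gauss}
    \int_0^\infty e^{-\eta^2\sigma^2/4} \cosh(\eta x)\, d\eta = \frac{\sqrt{\pi}}{\sigma}\, e^{x^2/\sigma^2},
    \qquad
    \int_0^\infty \frac{1 - e^{-\eta^2\sigma^2/4}}{\eta^2}\, d\eta = \frac{\sqrt{\pi}\,\sigma}{2}.
\end{equation}

\section{Online Prediction With a Shifted Potential}\label{sec:shifted}

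Let $\phi_0 : \R \to \R \cup \{+\infty\}$ satisfy $\phi_0(0) = 0$, and for $t \ge 1$ let $\phi_t : \R \to \R$ have the following properties.
\begin{itemize}
    \item[(P1)] $\phi_t$ is convex, it is constant on $(-\infty, 0]$, and $\phi_t(x) - \phi_t(x-1) \to \infty$ as $x \to \infty$.
    \item[(P2)] $\E\,\phi_t(X) \le \phi_{t-1}(\E X)$ for every random variable $X$, possibly constant, with values in a set of the form $\{y-1, y\}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Prediction with a Shifted Potential}
\label{alg:shifted}
\vspace{3pt}
\noindent In round $t = 1, 2, \dots$, find $z_t \in \R$ such that the numbers
\[
    p_{t,i} := \phi_t(z_t - L_{t-1,i}) - \phi_t(z_t - 1 - L_{t-1,i}), \qquad i = 1, \dots, n,
\]
add up to $1$, and play $p_t$.
\vspace{3pt}
\end{algorithm}

Algorithm~\ref{alg:shifted} is well defined by (P1). Indeed, $\phi_t$ is nondecreasing, so each $p_{t,i}$ is nonnegative. As a function of $z_t$, their sum is continuous, vanishes for $z_t \le 0$, and tends to infinity, so it takes the value $1$.

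\begin{theorem}\label{thm:shifted}
Under \textup{(P1)} and \textup{(P2)}, Algorithm~\ref{alg:shifted} satisfies, for every $t \ge 0$,
\[
    \sum_{s=1}^t \langle p_s, \ell_s \rangle \le \Psi_t := \sup_{z \in \R} \Bigl\{ z - \sum_{i=1}^n \phi_t(z - L_{t,i}) \Bigr\}.
\]
\end{theorem}

\begin{proof}
Taking $z = 0$ shows that $\Psi_0 \ge 0$. Fix $t \ge 1$ and define the concave function
\[
    h(z) := z - \sum_{i=1}^n \phi_t(z - L_{t-1,i}).
\]
By induction on $t$, it is enough to prove that
\begin{equation}\label{eq:step}
    \Psi_{t-1} \le h(z_t) \le \Psi_t - \langle p_t, \ell_t \rangle .
\end{equation}

We start with the left inequality. The equation $\sum_i p_{t,i} = 1$ says exactly that $h(z_t - 1) = h(z_t)$. By concavity, $h \le h(z_t)$ everywhere outside the open interval $(z_t - 1, z_t)$. Now take any $z \in \R$. If $z$ lies in this interval, round it randomly to an endpoint $Z \in \{z_t - 1, z_t\}$ so that $\E Z = z$. Otherwise let $Z = z$. In both cases $h(Z) \le h(z_t)$, and (P2) applied to each $Z - L_{t-1,i}$ gives
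\[
    z - \sum_{i=1}^n \phi_{t-1}(z - L_{t-1,i}) \le \E\, h(Z) \le h(z_t).
\]
Taking the supremum over $z$ yields $\Psi_{t-1} \le h(z_t)$.

For the right inequality, convexity of $\phi_t$ and $\ell_{t,i} \in [0,1]$ give
\begin{align*}
    \phi_t(z_t - L_{t,i})
    &\le (1 - \ell_{t,i})\,\phi_t(z_t - L_{t-1,i}) + \ell_{t,i}\,\phi_t(z_t - 1 - L_{t-1,i}) \\
    &= \phi_t(z_t - L_{t-1,i}) - p_{t,i}\,\ell_{t,i}.
\end{align*}
Hence $\Psi_t \ge z_t - \sum_i \phi_t(z_t - L_{t,i}) \ge h(z_t) + \langle p_t, \ell_t \rangle$, which completes the proof of~\eqref{eq:step}.
\end{proof}

\section{Asymptotically Optimal Anytime Regret}\label{sec:anytime}

We run Algorithm~\ref{alg:shifted} with
\begin{equation}\label{eq:phi}
    \phi_t(x) := \frac{1}{n\sqrt{\pi}} \int_0^\infty \frac{e^{-\eta^2 t/8} \cosh(\eta x_+) - 1}{\eta^2}\, d\eta .
\end{equation}
For $t \ge 1$ the integrand is bounded near zero and is $O(\eta^{-2})$ at infinity, so $\phi_t$ is finite. For $t = 0$ we get $\phi_0(x) = 0$ if $x \le 0$ and $\phi_0(x) = +\infty$ otherwise. Lemma~\ref{lem:drift} verifies (P2). Lemma~\ref{lem:closed} gives a second formula for $\phi_t$, from which we read off (P1) and the bound on $\Psi_t$ that proves Theorem~\ref{thm:main}.

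\begin{lemma}\label{lem:drift}
The functions~\eqref{eq:phi} satisfy \textup{(P2)}.
\end{lemma}

\begin{proof}
Write $X = x + Y$ with $x = \E X$. Since $X \le x_+ + Y$, we have $0 \le X_+ \le |x_+ + Y|$. Applying~\eqref{eq:hoeffding} with $\eta$ and with $-\eta$, we get
\[
    \E \cosh(\eta X_+) \le \E \cosh\bigl(\eta (x_+ + Y)\bigr) \le e^{\eta^2/8} \cosh(\eta x_+).
\]
Multiply by $e^{-\eta^2 t/8}$, subtract $1$, and integrate against $d\eta / (n\sqrt{\pi}\,\eta^2)$.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $t \ge 1$ and $\sigma := \sqrt{t/2}$. For every $x \in \R$,
\begin{equation}\label{eq:closed}
    \phi_t(x) = -\frac{\sigma}{2n} + \frac{1}{n\sigma} \int_0^\infty (x - u)_+\, e^{u^2/\sigma^2}\, du .
\end{equation}
In particular, \textup{(P1)} holds.
\end{lemma}

\begin{proof}
Note that $t/8 = \sigma^2/4$. For $x \le 0$, the claim is the second identity in~\eqref{eq:gauss}. On $x \ge 0$, the first two $x$-derivatives of the integrand in~\eqref{eq:phi} are $e^{-\eta^2 t/8}\sinh(\eta x)/\eta$ and $e^{-\eta^2 t/8}\cosh(\eta x)$. Both are nonnegative, increasing in $x$, and integrable in $\eta$, so we may differentiate under the integral sign. This gives $\phi_t'(0) = 0$ and, by the first identity in~\eqref{eq:gauss}, $\phi_t''(x) = e^{x^2/\sigma^2}/(n\sigma)$ for $x > 0$. Integrating twice gives~\eqref{eq:closed}. Its right side is convex, is constant for $x \le 0$, and has slope tending to infinity.
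\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t \ge 1$, and let $\sigma := \sqrt{t/2}$ and $b := \sigma\sqrt{\ln n}$. By~\eqref{eq:closed}, $\phi_t \ge -\sigma/(2n)$ everywhere. Since $e^{u^2/\sigma^2} \ge n$ for $u \ge b$, the same formula gives
\begin{equation}\label{eq:lower}
    \phi_t(x) + \frac{\sigma}{2n} \ge \frac{(x - b)_+^2}{2\sigma} \ge x - b - \frac{\sigma}{2}.
\end{equation}
Let $j$ minimize $L_{t,j}$. We use~\eqref{eq:lower} for expert $j$ and $\phi_t \ge -\sigma/(2n)$ for the others. For every $z \in \R$,
\[
    z - \sum_{i=1}^n \phi_t(z - L_{t,i})
    \le z + \frac{\sigma}{2} - \Bigl( z - L_{t,j} - b - \frac{\sigma}{2} \Bigr)
    = L_{t,j} + b + \sigma .
\]
By Lemmas~\ref{lem:drift} and~\ref{lem:closed}, Theorem~\ref{thm:shifted} applies, and so
\[
    R_t \le \Psi_t - L_{t,j} \le b + \sigma = \left(1 + \frac{1}{\sqrt{\ln n}}\right)\sqrt{\frac{t \ln n}{2}} . \qedhere
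\]
\end{proof}

\begin{remark}
Rescaling the potential reduces the error term further. For $0 < a \le \sqrt{n}$, the functions $a\phi_t$ also satisfy (P1) and (P2). With $b := \sigma\sqrt{\ln(n/a^2)}$, inequality~\eqref{eq:lower} becomes
\[
    a\phi_t(x) + \frac{a\sigma}{2n} \ge \frac{(x-b)_+^2}{2a\sigma} \ge x - b - \frac{a\sigma}{2},
\]
and the same proof gives $R_t \le b + a\sigma$. Taking $a = 1/\sqrt{\ln n}$ and using $\sqrt{1+v} \le 1 + v/2$, we obtain
\[
    R_t \le \left(1 + \frac{\ln\ln n + 2}{2\ln n}\right)\sqrt{\frac{t \ln n}{2}}
    \qquad \text{for all } n \ge 2 \text{ and } t \ge 1 .
\]
\end{remark}

\end{document}
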